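\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\QASD}{\mathrm{QASD}}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\val}{\mathrm{val}}

\begin{document}
\title{Hardness of Exact Matrix Completion from a Constant Fraction of Random Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex programming recovers an incoherent rank $r$ $n\times n$ matrix from $O(nr\log n)$ random entries, but it does so by successive approximation. The randomized basis pursuit algorithm of Zhu, So and Ye terminates with the exact matrix and works over any field, but it chooses the entries that it reads. We show that under decoding assumptions from cryptography, these two advantages cannot be combined, even when the rank is polylogarithmic and the number of random entries is of order $n^2$. First, assuming that quasi--abelian syndrome decoding is hard, we exhibit stable low--rank matrices over $\F_3$ that are determined by $n\,\mathrm{polylog}(n)$ random entries, and for which no efficient algorithm can predict a missing entry after seeing a random {\it one third} of all the entries. Then, we transfer this hardness to the reals. Assuming in addition that noisy linear equations are hard to solve, we show that no strongly polynomial algorithm (in the sense of Koiran's model of real computation) reconstructs incoherent, well--conditioned matrices of polylogarithmic rank from a random {\it 99 percent} of their entries. The rank cannot be lowered by much, since such an algorithm does exist for ranks up to a constant multiple of $\log n$.
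\end{abstract}

\smallskip
{\bf MSC2020 Subject Classification:} 15A83, 68Q17, 94B35

\section{Introduction}
In the matrix completion problem, one is shown some entries of a low--rank matrix and is asked for the others. An accurate approximation is often all that is wanted. There are settings, however, in which the answer must be reached exactly and in finitely many steps:
\begin{itemize}
\item {\bf Coding Theory.} Low--rank matrices over finite fields arise in network coding and in the decoding of rank--metric codes \cite{TBD12}. Over such fields there is no convexity to exploit and no limit to take.

\item {\bf Algebraic Reconstruction.} When the observed entries of a generic matrix determine a missing entry uniquely over the complex numbers, that entry is a rational function of the data. One would like to evaluate this function, just as Gaussian elimination evaluates the solution of a linear system (cf.~\cite{KTT15}).

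\item {\bf Complexity of Convex Optimization.} A basic question about a convex program with a rational solution is whether it can be solved with a number of arithmetic operations that does not depend on the size of the data \cite{GLS93}.
\end{itemize}
Zhu, So and Ye \cite{ZSY09} drew attention to this distinction soon after the first results on completion by semidefinite programming (SDP) appeared. Their randomized basis pursuit (RBP) algorithm reads a few complete rows and columns and then finishes by linear algebra, and they regarded its exactness as perhaps its main advantage over the SDP. They closed by asking how sampling complexity trades off against computational complexity, and whether their technique can tolerate noisy entries.

The RBP algorithm departs from the standard model, in which the revealed positions are uniformly random and are not under our control. This raises the following question: is the departure necessary? In other words, how many uniformly random entries does an efficient {\it exact} algorithm need?

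\subsection{Related Work}
Given the entries of a real $n\times n$ matrix $A$ on a random set $\Gamma$ of positions, Cand\`es and Recht \cite{CR09} proposed to solve:
\begin{equation}\label{eq:sdp}
\mbox{minimize }\ \|X\|_*\quad\mbox{subject to }\ X_{ij}=A_{ij}\ \mbox{ for }(i,j)\in\Gamma
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm. The sampling complexity of this program is now understood. Improving on \cite{C15,DC20}, Yan et al.~\cite[Theorem 1]{Y26} showed that if $A$ has rank $r$ and coherence $\mu$, and each entry is revealed with probability at least $C\mu r\log(2n)/n$, then $A$ is the unique solution of (\ref{eq:sdp}) with high probability; see also \cite{H26}. There are much faster iterative methods as well \cite{KLLST23}. In all of these approaches, the number of arithmetic operations grows with the desired accuracy.

Much less is known about exact methods. Those of \cite{ZSY09,KS13} choose their entries. Kir\'aly, Theran and Tomioka \cite{KTT15} treat a given pattern by solving for one minor at a time, which requires almost fully observed $(r+1)\times(r+1)$ sub--matrices. A random pattern of constant density has none once $r$ exceeds a constant multiple of $\log n$. Over finite fields, there is an algorithm whose runtime is exponential in the rank \cite{SFH16}, and there are belief propagation heuristics \cite{SLMB23}.

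On the negative side, minimum rank completion is NP--hard \cite{P96}. Under a conjecture on graph coloring, it remains hard for incoherent matrices with 90 percent of the entries revealed \cite{HMRW14}. These reductions encode a hard instance in the {\it pattern} of revealed entries, so they do not apply to random patterns.

\subsection{Our Contribution}
We show that, conditionally, even a constant fraction of the entries is not enough. Our main hypothesis is the hardness of {\it quasi--abelian syndrome decoding} (QASD), which was introduced by Bombar, Couteau, Couvreur and Ducros \cite{BCCD23} for use in secure computation. One result also uses the classical {\it learning parity with noise} (LPN) assumption. With the parameters suggested in Section \ref{sec:class}, our results are as follows.
\begin{enumerate}
\item Over $\F_3$, there is a distribution on matrices of rank at most $\log^2n$ that the RBP algorithm reconstructs from $n\,\mathrm{polylog}(n)$ entries, and that $n\,\mathrm{polylog}(n)$ random entries determine uniquely. Under QASD, no polynomial--time algorithm of any kind can distinguish a random third of their entries from independent random symbols (Theorem \ref{thm:finite}).

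\item Over $\R$, under QASD, no strongly polynomial algorithm reconstructs matrices of rank $\log^4n$ from a random third of their entries. This holds even if the matrices have constant coherence, constant condition number and maximal stability. Under QASD and LPN, the fraction $1/3$ can be replaced by any constant $p<1$, and the rank remains polylogarithmic (Theorem \ref{thm:real}).
\end{enumerate}
Thus, the cost of exactness is close to the largest possible, and the change of sampling strategy in \cite{ZSY09} cannot be avoided. Moreover, no strongly polynomial variant of the RBP algorithm can tolerate a small constant rate of corrupted entries (Corollary \ref{cor:noise}).

We use the term ``strongly polynomial'' in the precise sense of Definition \ref{def:sp}, which follows Koiran \cite{K97}. The results over $\R$ do not exclude algorithms whose number of steps grows with the bit length of the entries.

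The proofs use two known ideas. Bouillaguet, Delaplace, Hamdad and Vergnaud \cite{BDHV25} observed, for cryptanalytic purposes, that a QASD instance reveals the values of a sparse polynomial at random points. We read those values as entries of a stable low--rank matrix. The extraction of a polynomial identity from a generic computation path \cite{BCSS98}, and the use of such identities to detect structure \cite{FSV18}, are standard in algebraic complexity. What we add is a way of raising the density from $1/3$ to nearly $1$, and a test that makes a real algorithm usable in characteristic three, although the algorithm may compare numbers and divide by $3$.

\subsection{Outline of the Paper}
In Section \ref{sec:class} we introduce the hard matrices, show that they are stable, and prove our results over finite fields. In Section \ref{sec:test} we present the valuation test and derive the results over $\R$. We close with some open questions in Section \ref{sec:concl}.

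\section{The Class of $w$--Term Matrices}\label{sec:class}
Throughout, $n=2^m$ and logarithms are to base $2$. We write $\Gamma\sim\Ber(p)$ if $\Gamma$ contains each position of an $n\times n$ matrix independently with probability $p$. An {\it observation} over a field $\F$ is a pair $(\Gamma,y)$ with $y\in\F^\Gamma$, and a {\it completion} of it is a matrix $A$ over $\F$ with $A_\Gamma=y$. For finite $\F$, let $\mathcal U(\F,p)$ be the random observation in which $\Gamma\sim\Ber(p)$ and $y$ is uniform.

Consider the ring:
$$ \mathcal R=\F_3[X_1,\ldots,X_{2m}]\big/(X_1^2-1,\ldots,X_{2m}^2-1) $$
whose elements are the multilinear polynomials in $2m$ variables. For $f\in\mathcal R$, let $M(f)$ be the $n\times n$ matrix with entries $f(x,z)$, where $x,z\in\{\pm1\}^m$. By multilinear interpolation, $M$ is a linear bijection from $\mathcal R$ to $\F_3^{n\times n}$. It turns multiplication into the entrywise product, which we denote by $\circ$.

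\begin{defn}
A \emph{$w$--term matrix} is a matrix $M(f)$, where $f\in\mathcal R$ is non--zero and has at most $w$ non--zero coefficients.
\end{defn}

\begin{exam}\label{ex:mono}
If $f$ is a monomial, then $f(x,z)=\chi(x)\psi(z)$ for monomials $\chi$ and $\psi$. Hence, $M(f)$ is a rank one matrix with entries $\pm1$.
\end{exam}

\subsection{Relation to the Notion of $k$--Stability}
Following \cite{ZSY09}, a matrix is (column) {\it $k$--stable} if its rank survives the removal of any $k$ columns, but not of some $k+1$ columns. Equivalently, the sparsest non--zero vector in its row space has $k+1$ non--zero entries. Row stability is defined by transposition.

\begin{prop}\label{prop:stable}
A $w$--term matrix has rank at most $w$, and every non--zero vector in its row space or column space has at least $n/w$ non--zero entries.
\end{prop}
\begin{proof}
The rank bound follows from Example \ref{ex:mono}. A non--zero vector $h$ in either space is a function on the multiplicative group $\{\pm1\}^m$ that lies in the span of at most $w$ monomials. This span is invariant under translation, so all translates of $h$ are spanned by at most $w$ of them. Every point lies in the support of some translate, and hence in the support of one of those $w$. All translates have supports of the same size, which is therefore at least $n/w$.
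\end{proof}

The RBP algorithm reconstructs a $k$--stable rank $r$ matrix with high probability from $O((k+1)^{-1}n^2r\log n)$ entries \cite[Theorem 4]{ZSY09}. Its analysis is valid over any field once Gram--Schmidt is replaced by Gaussian elimination. Hence, it reconstructs a $w$--term matrix in polynomial time from $O(nw^2\log n)$ entries. A routine counting argument shows that random entries are nearly as informative.

\begin{prop}\label{prop:unique}
There is a constant $C$ with the following property. If $A$ is a $w$--term matrix of rank $r$, and $\Gamma\sim\Ber(p)$ with $pn\ge C(w^4+w\log n)$, then with probability $1-o(1)$ the only completion of $(\Gamma,A_\Gamma)$ of rank at most $r$ is $A$.
\end{prop}
\begin{proof}
A matrix $A'$ that differs from $A$ in $\Delta$ positions is a completion with probability at most $e^{-p\Delta}$. There are at most $3^{2nw}$ matrices of rank at most $r$, so a union bound disposes of those with $\Delta\ge n^2/(32w^3)$.

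Now, let $A'\ne A$ have rank at most $r$ and smaller $\Delta$. Fewer than $n/(4w)$ rows of $A'-A$ have more than $n/(8w^2)$ non--zero entries. The other rows are spanned by at most $2w$ of their number, so together they are supported on at most $n/(4w)$ columns. Thus, $A'=A$ on a sub--matrix $I\times J$ that omits at most $n/(4w)$ rows and at most $n/(4w)$ columns.

Write $A=UV^T$ and $A'=U'V'^T$ with $n\times r$ factors. By Proposition \ref{prop:stable}, both $U_I$ and $V_J$ have rank $r$. After a change of basis we may therefore assume that $U'_I=U_I$ and $V'_J=V_J$. Let $b\ge1$ be the larger of the numbers of non--zero rows of $U'-U$ and $V'-V$, and say that it is attained by $U'-U$. For $j\in J$ we have $A'_{ij}-A_{ij}=(u_i'-u_i)^Tv_j$. Hence, Proposition \ref{prop:stable} gives $\Delta\ge bn/(2w)$. There are at most $(n3^w)^{2b}$ pairs $(U',V')$ with a given $b$, and
$$ \sum_{b\ge1}\left(n^29^we^{-pn/(2w)}\right)^b=o(1) $$
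This completes the proof.
\end{proof}

\subsection{Pseudorandomness of $w$--Term Matrices}
For two distributions indexed by $n$, we write $\mathcal D\approx\mathcal D'$ if no family of randomized Boolean circuits of size polynomial in $n$ distinguishes them with advantage better than $n^{-\omega(1)}$. This relation is transitive and is preserved by efficient randomized maps. We shall also use the standard {\it hybrid argument} \cite{G01} in the following form. Suppose that $(a,F(a,e))\approx(a,\mbox{uniform})$, where $F$ is efficiently computable and $a,e$ are independent and efficiently samplable. Then, the same holds jointly for polynomially many independent copies of $e$, whether they share one $a$ or have independent ones.

\begin{assum}[$\QASD(w)$; see \cite{BCCD23}]
Let $a,b\in\mathcal R$ be uniform, and let $e_1,e_2\in\mathcal R$ be uniform among the elements with exactly $w=w(n)$ non--zero coefficients, all four being independent. Then, $(a,ae_1+e_2)\approx(a,b)$.
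\end{assum}

The attack of \cite{BDHV25} broke some concrete parameters that had been proposed for this problem, in which $w$ is comparable to the number of variables. When $w$ is much larger than the number of variables, the attacks known to us take time exponential in $w$. The reader may thus take $w=\log^2n$ or, more conservatively, $w=n^\epsilon$. Our reductions are valid for every $w$.

We are now in a position to state our first main result.

\begin{thm}\label{thm:finite}
Assume $\QASD(w)$. Let $A=M(e)$, where $e\in\mathcal R$ is uniform among the elements with exactly $w$ non--zero coefficients, and let $\Gamma\sim\Ber(1/3)$ be independent of $A$. Then:
$$ (\Gamma,A_\Gamma)\approx\mathcal U(\F_3,1/3) $$
In particular, a polynomial--time algorithm that is given $(\Gamma,A_\Gamma)$
\begin{enumerate}
\item[(a)] predicts a uniformly random missing entry with probability at most $1/3+o(1)$; and
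\item[(b)] finds a completion of rank at most $n/7$ with probability $o(1)$.
\end{enumerate}
\end{thm}

The following simple fact allows us to hold out one entry.

\begin{prop}\label{prop:holdout}
Fix $p\in(0,1)$ and let $\Gamma\sim\Ber(p)$. Let $g$ be uniform in $\Gamma$, and let $g'$ be uniform outside $\Gamma$. Then, $(\Gamma\setminus\{g\},g)$ and $(\Gamma,g')$ are at total variation distance $o(1)$.
\end{prop}
\begin{proof}
Conditioned on the size of the first component, the two pairs have the same distribution. The distance between the binomial distribution of $|\Gamma|$ and its shift by one equals its largest point mass, which is $O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Given $(a,b)\in\mathcal R^2$, let $\Gamma$ be the set of zero entries of $M(a)$, and output $(\Gamma,M(b)_\Gamma)$. Since $M(a)$ is a uniform matrix, we have $\Gamma\sim\Ber(1/3)$. If $b$ is uniform, then the output is $\mathcal U(\F_3,1/3)$. If $b=ae_1+e_2$, then:
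$$ M(b)=M(a)\circ M(e_1)+M(e_2) $$
so the output is $(\Gamma,M(e_2)_\Gamma)$, with $e_2$ independent of $\Gamma$. This proves the first claim.

For (a), hold out a random entry of a given observation, run the algorithm on the rest, and compare. On $\mathcal U(\F_3,1/3)$ the prediction is right with probability $1/3$, so the claim follows from Proposition \ref{prop:holdout}.

For (b), observe that there are at most $3^{2n^2/7}$ matrices of rank at most $n/7$, while $|\Gamma|\ge0.3n^2$ with probability $1-o(1)$. Hence, $\mathcal U(\F_3,1/3)$ has such a completion with probability $o(1)$. Since a proposed completion can be checked efficiently, the claim follows.
\end{proof}

\noindent{\bf Remarks}
\begin{enumerate}
\item The hardness of full reconstruction needs only the search version of the assumption. Indeed, the positions where $M(a)$ equals $0$ and $1$ give observations of $M(e_2)$ and $M(e_1+e_2)$, respectively, and completing both yields $(e_1,e_2)$.

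\item QASD is also used over $\F_4$, with cube roots of unity in place of $\pm1$ \cite{BCCD23}. The same proof then applies with $n=3^m$ and density $1/4$. Applying the trace $x\mapsto x+x^2$ to each entry gives hard matrices of rank at most $2w$ over $\F_2$.
\end{enumerate}

\subsection{Larger Fields and Higher Densities}
In order to reach the reals, we need an analogue of Theorem \ref{thm:finite} over fields of polynomial size. For that purpose the pattern need not be independent of the matrix, and this freedom will let us raise the density.

\begin{defn}
We say that \emph{rank $\rho$ can be hidden at density $p$} over a finite field $\F$ if there is a distribution $\mathcal D\approx\mathcal U(\F,p)$ that is supported on observations having a completion of rank at most $\rho$.
\end{defn}

By {\it noise of rate $\eta$} we mean an array of independent entries, each of which is a uniform field element with probability $\eta$ and zero otherwise.

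\begin{assum}[$\LPN(d)$; cf.~\cite{BFKL93}]
Let $X\in\F_3^{n^2\times d}$ and $s\in\F_3^d$ be uniform, where $d=d(n)\le n$, and let $e$ be noise of rate $\log^{-3}n$, all three being independent. Then, $(X,Xs+e)\approx(X,\mbox{\rm uniform})$.
\end{assum}

For $d=n^\epsilon$ this is the usual polynomial hardness of LPN over $\F_3$. For $d=\log^5n$ it follows from the usual subexponential conjecture, under which the cost of an attack is exponential in the product of the dimension and the noise rate.

\begin{thm}\label{thm:hide}
Let $\K=\F_{3^\kappa}$ with $\kappa=O(\log n)$, and assume $\QASD(w)$.
\begin{enumerate}
\item[(a)] Rank $\kappa w$ can be hidden at density $1/3$ over $\K$.
\item[(b)] Assume also $\LPN(d)$. Fix $p\in(0,1)$ and an integer $T$ with $(8/9)^T\le1-p$. Then, rank $d+\kappa w^{T+1}$ can be hidden at density $p$ over $\K$.
\end{enumerate}
\end{thm}

Fix a basis $1,\alpha,\ldots,\alpha^{\kappa-1}$ of $\K$ over $\F_3$. The proof relies on the following consequence of LPN.

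\begin{prop}\label{prop:lpn}
Assume $\LPN(d)$ and fix $\eta\in(0,1)$. Let $S,X\in\K^{n\times d}$ be uniform, and let $E\in\K^{n\times n}$ be noise of rate $\eta$, all three being independent. Then, $XS^T+E$ is indistinguishable from a uniform matrix.
\end{prop}
\begin{proof}
By the hybrid argument, it suffices to show that $(X,Xs+e)\approx(X,\mbox{uniform})$ for a single column.

Take an LPN instance over $\F_3$ with $\kappa$ independent secrets $s_0,\ldots,s_{\kappa-1}$ that share one matrix, and form $n$ disjoint blocks of $\kappa$ rows. Each block consists of vectors $x_u\in\F_3^d$ and values $b_{uv}=x_u^Ts_v+e_{uv}$, where $0\le u,v<\kappa$. For each block, draw a uniform non--zero $\gamma\in\K$ and output:
$$ x=\gamma\sum_u\alpha^ux_u,\qquad b=\gamma\sum_{u,v}\alpha^{u+v}b_{uv} $$
The vector $x$ is uniform and independent of $\gamma$. We have $b=x^Ts+\varepsilon$, where $s=\sum_v\alpha^vs_v$ is uniform and $\varepsilon=\gamma\sum_{u,v}\alpha^{u+v}e_{uv}$. The error $\varepsilon$ is independent of $(x,s)$. It is non--zero with probability at most $\kappa^2\log^{-3}n=o(1)$, and it is then uniform among the non--zero elements. Thus, it is noise of rate $o(1)$, and we can raise the rate to $\eta$ by adding independent noise. On the other hand, if the $b_{uv}$ are uniform, then $b$ is uniform and independent of $x$.
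\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hide}]
For (a), take $\kappa$ QASD samples that share the same $a$. The proof of Theorem \ref{thm:finite} gives one set $\Gamma\sim\Ber(1/3)$ and $w$--term matrices $A_0,\ldots,A_{\kappa-1}$ whose restrictions to $\Gamma$ are jointly indistinguishable from uniform. The matrix $\sum_u\alpha^uA_u$ has rank at most $\kappa w$, as required.

For (b), the idea is that a product is known as soon as one of its factors is known to be zero. Let $(\Gamma_0,Z_0)$ be a pattern and a matrix from part (a), and let $(\Gamma_l,Z_l)$, for $l=1,\ldots,T$, be as in Theorem \ref{thm:finite}, all independent. Since rank is sub--multiplicative under entrywise products, the matrix:
$$ Z=Z_0\circ Z_1\circ\cdots\circ Z_T $$
has rank at most $\kappa w^{T+1}$. Let $\Gamma$ consist of the positions $g$ of the following two types:
\begin{enumerate}
\item[(i)] $g\in\Gamma_l$ and $(Z_l)_g=0$ for some $l\ge1$;
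\item[(ii)] $g$ lies in all of $\Gamma_0,\ldots,\Gamma_T$ and is not of type (i).
\end{enumerate}
The observation $(\Gamma,Z_\Gamma)$ can be computed efficiently, position by position, from the $T+1$ observations $(\Gamma_l,(Z_l)_{\Gamma_l})$.

Now, replace those observations by uniform ones. The positions become independent. Each is of type (i) with probability $\pi_0=1-(8/9)^T$, in which case its value is zero. It is of type (ii) with probability $\pi_1=(2/9)^T/3$, in which case its value is uniform in $\K$. Hence:
$$ (\Gamma,Z_\Gamma)\approx(\Gamma',E_{\Gamma'}) $$
where $\Gamma'\sim\Ber(\pi_0+\pi_1)$, and $E$ is independent noise of constant rate $\pi_1/(\pi_0+\pi_1)$. Upon adding an independent $XS^T$ to both sides and using Proposition \ref{prop:lpn}, we obtain:
$$ \left(\Gamma,(XS^T+Z)_\Gamma\right)\approx\mathcal U(\K,\pi_0+\pi_1) $$
The matrix $XS^T+Z$ has rank at most $d+\kappa w^{T+1}$. Finally, since $\pi_0\ge p$, we can lower the density to $p$ by discarding positions independently.
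\end{proof}

\section{The Valuation Test}\label{sec:test}
Let us now turn to real matrices. We consider algorithms that receive $n$, $r$, $\Gamma$ and the revealed entries. They may perform ordinary randomized computation on bits. They handle real numbers, starting from the revealed entries and the constants $0$ and $1$, by means of the four arithmetic operations and sign tests. In any run, each number produced is thus the value of a rational function of the revealed entries, which we regard as independent indeterminates.

\begin{defn}\label{def:sp}
Such an algorithm is \emph{strongly polynomial} if there is a polynomial $B=B(n)$ with the following property. Every run has at most $B$ steps, and each rational function that it produces is, in lowest terms, a quotient of integer polynomials of degree at most $B$ whose coefficients have at most $B$ bits.
\end{defn}

This is polynomial time in Koiran's model \cite{K97}, with random bits and without real constants. It covers Gaussian elimination, and hence the RBP algorithm. The bounds on degrees and coefficients ensure that intermediate numbers have polynomial length on rational inputs. The definition in \cite{GLS93} asks only for this last property, so it is formally more permissive than ours.

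Recall that the {\it coherence} of an $r$--dimensional subspace of $\R^n$ is $n/r$ times the largest diagonal entry of the orthogonal projection onto it. Let $\mathcal G(n,r)$ be the set of real rank $r$ $n\times n$ matrices that are row and column $(n-r)$--stable, whose row and column spaces have coherence at most $4$, and whose non--zero singular values are within a factor of $2$ of each other. Our goal is to prove the following.

\begin{thm}\label{thm:real}
Assume $\QASD(w)$, let $r=o(n)$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $p=1/3$ and $r/(w\log n)\to\infty$; or
\item[(b)] $\LPN(d)$ holds, $p$ and $T$ are as in Theorem \ref{thm:hide}(b), and $r\ge d+w^{T+1}\log^2n$.
\end{enumerate}
Then, for every strongly polynomial algorithm and all sufficiently large $n$, there is an $A\in\mathcal G(n,r)$ that the algorithm reconstructs from $(\Gamma,A_\Gamma)$, where $\Gamma\sim\Ber(p)$, with probability less than $1/2$.
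\end{thm}

We shall turn a successful algorithm into a test for low rank over a field of characteristic three. The algorithm cannot be run there, since sign tests have no meaning and a division by $3$ is a division by zero. Instead, we run it on a real matrix of our own choice and record its arithmetic operations. Then, we replay those operations on a lift of the given observation and watch the powers of $3$ that appear.

Fix an algorithm with bound $B\ge n^2$, and set $\kappa=\lceil3\log B\rceil$. Let $\theta$ be a complex root of a monic polynomial of degree $\kappa$ that has coefficients in $\{0,1,2\}$ and is irreducible modulo $3$. Then, $\K=\Z[\theta]/(3)$ is the field with $3^\kappa$ elements. For $y\in\K$, let $\hat y\in\Z[\theta]$ be its representative with coordinates in $\{0,1,2\}$. We lift vectors entry by entry.

For $\xi=\sum_{u<\kappa}c_u\theta^u\in\Q(\theta)$, let $\val(\xi)$ be the smallest exponent of $3$ in the non--zero rational numbers $c_u$, with $\val(0)=\infty$. Since $\K$ is a field, we have $\val(\xi\xi')=\val(\xi)+\val(\xi')$. For an integer polynomial $G$, we have $\val(G(\hat y))=0$ iff $G(y)\ne0$ in $\K$.

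\medskip
\noindent\underline{\sc The Valuation Test}

\smallskip
\noindent\underline{Input}: An observation $(\Gamma,y)$ over $\K$. (Reject if $\Gamma$ is empty.)
\begin{enumerate}
\item \underline{Trial Run}: Choose $g\in\Gamma$ uniformly. Draw $U,V\in\Z^{n\times r}$ with independent entries that are uniform in $[-8^B,8^B]\cap\Z$. Run the algorithm on the entries of $UV^T$ in $\Gamma\setminus\{g\}$. Reject unless its output at position $g$ equals $(UV^T)_g$.

\item \underline{Recording}: Let $Y=(Y_h)_{h\in\Gamma}$ be indeterminates. Form the straight--line program that lists $0$, $1$ and the $Y_h$, then performs the arithmetic operations of the trial run, and finally subtracts the output at position $g$ from $Y_g$. Let $f_1,\ldots,f_t\in\Q(Y)$ be its successive results.

\item \underline{Replay}: Draw a uniform $y'\in\K^\Gamma$. Execute the program in $\Q(\theta)$ on $\hat y$ and on $\hat y'$. Reject if a division by zero occurs.

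\item \underline{Comparison}: Accept iff $\val(f_k(\hat y))=\val(f_k(\hat y'))$ for $k=1,\ldots,t$.
\end{enumerate}
Note that $t\le3B$. Note also that $f_t\ne0$, because $Y_g$ was not used in the trial run.

\subsection{Correctness of the Valuation Test}
Write each non--zero $f_k$ as:
\begin{equation}\label{eq:normal}
f_k=3^{\nu_k}P_k/Q_k
\end{equation}
where $P_k,Q_k\in\Z[Y]$ are coprime and not divisible by $3$. They have degree at most $B+1$. Since $3$ is a prime element of $\Z[Y]$, the integer $\nu_k$ is the same for every representation of this form, coprime or not.

Call $z\in\K^\Gamma$ {\it regular} if none of the $P_k$ and $Q_k$ vanishes at $z$. Every divisor in the program is a non--zero function, since it was non--zero in the trial run. Hence, for regular $z$, the program runs on $\hat z$ without dividing by zero, and $\val(f_k(\hat z))=\nu_k$ whenever $f_k\ne0$.

We shall use the Schwartz--Zippel lemma \cite{S80}: a non--zero polynomial of degree $D$ vanishes at a uniform point of $S\times\cdots\times S$ with probability at most $D/|S|$. It shows that a uniform $z$ fails to be regular with probability at most:
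\begin{equation}\label{eq:regular}
2t(B+1)/3^\kappa=o(1)
\end{equation}

\begin{prop}\label{prop:complete}
Fix $p\in(0,1)$ and let $r=o(n)$. Suppose that the algorithm reconstructs each $A\in\mathcal G(n,r)$ with probability at least $1/2$ when $\Gamma\sim\Ber(p)$. Then, the test accepts $\mathcal U(\K,p)$ with probability at least $1/2-o(1)$.
\end{prop}
\begin{proof}
We first show that $UV^T\in\mathcal G(n,r)$ with probability $1-o(1)$. Let $\sigma^2$ be the variance of an entry of $U$. Every entry has square at most $3\sigma^2$. For an $n\times r$ matrix with independent, centered, uniformly bounded entries of unit variance and $r=o(n)$, all singular values are $(1+o(1))\sqrt n$ with probability $1-o(1)$ \cite[Theorem 5.39]{V12}. Apply this to $U/\sigma$ and $V/\sigma$, whose rows have squared norm at most $3r$. We find that both coherences are at most $3+o(1)$, and that the ratio of the extreme non--zero singular values of $UV^T$ is $1+o(1)$. Moreover, some $r\times r$ minor of $U$ or $V$ vanishes with probability at most $2^{n+1}r/8^B=o(1)$. If none does, then $UV^T$ is row and column $(n-r)$--stable.

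By Proposition \ref{prop:holdout}, Step 1 is therefore passed with probability at least $1/2-o(1)$. Given $\Gamma$ and the program, both $y$ and $y'$ are uniform. By (\ref{eq:regular}), they are both regular with probability $1-o(1)$, in which case the test accepts.
\end{proof}

\begin{prop}\label{prop:sound}
If $(\Gamma,y)$ has a completion of rank at most $r$ over $\K$, then the test accepts it with probability $o(1)$, uniformly in $(\Gamma,y)$.
\end{prop}
\begin{proof}
Fix $g$ and the random bits of the algorithm. The program is then determined by the outcomes of the sign tests, so there are at most $3^B$ possible programs. For each of them, consider:
$$ \Phi(U,V)=P_t\left((UV^T)_\Gamma\right) $$
which is an integer polynomial of degree at most $2B+2$ in the entries of $U$ and $V$.

If Step 1 is passed, then $f_t$ is defined and equal to zero at $(UV^T)_\Gamma$, so the polynomial $\Phi$ of the recorded program vanishes at the sampled point. The probability that any of the non--zero polynomials $\Phi$ vanishes there is at most $3^B(2B+2)/8^B=o(1)$. By this estimate and (\ref{eq:regular}), it suffices to show that the test rejects whenever $\Phi$ is the zero polynomial and $y'$ is regular.

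An identity with integer coefficients holds in every field. Since $y$ is the restriction to $\Gamma$ of a product of an $n\times r$ and an $r\times n$ matrix over $\K$, we obtain:
\begin{equation}\label{eq:vanish}
P_t(y)=0
\end{equation}
Suppose that the test nevertheless accepts, so that $\val(f_k(\hat y))=\nu_k$ for every non--zero $f_k$. We claim that every such $f_k$ can be written as:
\begin{equation}\label{eq:unit}
f_k=3^{\nu_k}G_k/H_k,\qquad G_k,H_k\in\Z[Y],\qquad G_k(y)\ne0,\quad H_k(y)\ne0
\end{equation}
We proceed by induction on $k$. The function $f_k$ is either $1$, or an indeterminate, or the sum, difference, product or quotient of two earlier results, each of which is zero or of the form (\ref{eq:unit}). In every case, we can write $f_k=3^\nu G/H$ with $\nu\in\Z$, $G,H\in\Z[Y]$ and $H(y)\ne0$. By adjusting $\nu$, we may assume that $3$ does not divide $G$. Nor does it divide $H$, as $H(y)\ne0$. Hence, $\nu=\nu_k$, and:
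$$ \nu_k=\val(f_k(\hat y))=\nu_k+\val(G(\hat y)) $$
It follows that $G(y)\ne0$, which establishes (\ref{eq:unit}).

Upon comparing (\ref{eq:normal}) and (\ref{eq:unit}) for $k=t$, we get $P_tH_t=G_tQ_t$. Since $P_t$ and $Q_t$ are coprime, $P_t$ divides $G_t$ in $\Z[Y]$. Thus, $P_t(y)\ne0$, which contradicts (\ref{eq:vanish}).
\end{proof}

\subsection{Implementation and Complexity Analysis of the Valuation Test}
The test never expands the functions $f_k$. It only executes the program on three inputs, namely $(UV^T)_\Gamma$, $\hat y$ and $\hat y'$, each of which has polynomial bit length. We store an element of $\Q(\theta)$ as a vector of $\kappa$ reduced fractions.

Suppose that the first $k$ steps have been executed on an input $\xi$ without a division by zero. Then, $f_k$ has some representation as a fraction whose denominator is non--zero at $\xi$. If $f_k\ne0$, then $Q_k$ divides that denominator, so the number computed is $3^{\nu_k}P_k(\xi)/Q_k(\xi)$. By Definition \ref{def:sp}, this is a quotient of two elements of $\Z[\theta]$ of polynomial bit length. Its coordinates solve a non--singular $\kappa\times\kappa$ linear system, so they have polynomial bit length as well. We conclude that the test runs in polynomial time on a Turing machine.

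\begin{proof}[Proof of Theorem \ref{thm:real}]
Suppose that for infinitely many $n$, some strongly polynomial algorithm reconstructs every $A\in\mathcal G(n,r)$ with probability at least $1/2$. Its valuation test has $\kappa=O(\log n)$. In either case of the theorem, Theorem \ref{thm:hide} provides a distribution $\mathcal D\approx\mathcal U(\K,p)$ whose observations, for large $n$, all have completions of rank at most $r$. By Proposition \ref{prop:sound}, the test accepts $\mathcal D$ with probability $o(1)$. By Proposition \ref{prop:complete}, it accepts $\mathcal U(\K,p)$ with probability at least $1/2-o(1)$ for those $n$. Since the test runs in polynomial time, this is a contradiction.
\end{proof}

\subsection{Consequences and Near--Optimality of the Rank}
Theorem \ref{thm:real} shows that the approximate nature of the SDP approach cannot be removed by a better solver.

\begin{cor}
Assume $\QASD(w)$ for some $w\le\sqrt n$. Then, no strongly polynomial algorithm solves (\ref{eq:sdp}), even on the instances whose solution is unique and is an integer matrix of rank at most $w\log^2n$.
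\end{cor}
\begin{proof}
Take $p=1/3$ and $r=w\log^2n$. By the result of \cite{Y26} quoted in the Introduction, such an algorithm would reconstruct every integer matrix in $\mathcal G(n,r)$ with high probability. The proof of Theorem \ref{thm:real} runs the algorithm only on integer matrices, so it applies.
\end{proof}

It also bears on the question in \cite{ZSY09} about noisy entries.

\begin{cor}\label{cor:noise}
Under the hypotheses of Theorem \ref{thm:real}(b), suppose that each entry of $A$ is independently replaced by zero with probability $1-p$. Then, for large $n$, no strongly polynomial algorithm reconstructs every $A\in\mathcal G(n,r)$ with probability at least $1/2$, even if it may inspect all $n^2$ entries and is told which ones were corrupted.
\end{cor}
\begin{proof}
Such an input is obtained from $(\Gamma,A_\Gamma)$ by filling in zeroes.
\end{proof}

Finally, we note that the rank in Theorem \ref{thm:real} must be at least logarithmic.

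\begin{prop}
Fix $p\in(0,1)$, and let $r\le\log n/(2\log(1/p))$. Then, there is a strongly polynomial algorithm that reconstructs each $A\in\mathcal G(n,r)$ with probability $1-o(1)$ when $\Gamma\sim\Ber(p)$.
\end{prop}
\begin{proof}
Let $J$ be the set of columns whose first $r$ entries are all revealed. Its expected size is $np^r\ge\sqrt n$. By the Chernoff bound, with probability $1-o(1)$, every row has at least $r$ revealed entries in $J$, and every column has at least $r$ revealed entries. By stability, every $r\times r$ sub--matrix of $A$, and of each of its rank $r$ factors, is non--singular. Thus, one $r\times r$ linear system per row expresses that row as a combination of the first $r$ rows. One further system per column then gives the first $r$ entries of that column, and this determines $A$. Only two rounds of Gaussian elimination are composed, so the algorithm is strongly polynomial.
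\end{proof}

\section{Conclusion}\label{sec:concl}
We showed that, under decoding assumptions, uniformly random entries do not support efficient exact reconstruction at polylogarithmic rank. Over $\F_3$, one third of the entries does not suffice for any polynomial--time algorithm. Over $\R$, no constant fraction below one suffices for a strongly polynomial algorithm. In both cases, $n\,\mathrm{polylog}(n)$ random entries determine the matrix, and $n\,\mathrm{polylog}(n)$ chosen entries let the RBP algorithm find it.

Several questions remain. QASD is a more recent and more structured assumption than LPN, and it would be desirable to reach the same conclusions from LPN alone. The valuation test uses the bounds on degrees and coefficients in Definition \ref{def:sp}, and we do not know how to prove Theorem \ref{thm:real} without them. It would also be interesting to determine how many random entries a strongly polynomial algorithm needs when the rank is a fixed constant.

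\end{document}
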